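# A Tight 2/3 Bound for the GenTree Hierarchical Clustering Chain from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical cluster trees let a service provider query the communities of a federated network. Kolluri, Baluta and Saxena compute them with GenTree, a Metropolis chain at temperature one. Its stationary distribution is within a factor $1-O(\log n/n^2)$ of optimal for the dissimilarity form of Dasgupta's objective. We determine how much of this guarantee holds in subexponential time. For every $\delta>0$ we construct non-metric dissimilarities, with integer values $O(n^3)$, on which GenTree started from a uniformly random tree stays below $2/3+\delta$ times the optimum for $e^{n/2}$ steps, with probability $1-e^{-\Omega(n)}$. The constant $2/3$ is tight, and the random starting tree already achieves it.

We also treat the degree vectors for which GenTree was designed. Without privacy noise, and with the original convention that dissimilarities are at least $1$, polynomially many steps from a random start can leave a relative loss of $\Omega(1/\log^3 n)$. With noise, constant $\epsilon$ and $\lfloor\log n\rfloor$ bins, a constant relative loss can last for $e^{\Omega(n^2)}$ steps from a badly chosen start.

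## 1 Introduction

Users of a federated network keep their contacts on their own devices, so a provider must learn the community structure from privatized summaries. Kolluri, Baluta and Saxena [1] proposed PrivaCT for this task. It collects one noisy degree vector per user and passes the distances between these vectors to GenTree. GenTree starts from a random tree and rearranges it by local swaps under the Metropolis rule.

GenTree is also offered in [1] as a clustering algorithm in its own right. For any dissimilarity matrix with entries at least $1$, its expected approximation ratio at stationarity is $1-O(\log n/n^2)$. Average linkage guarantees only $2/3$ [7].

The time needed to reach this quality is not bounded in [1], as Imola et al. [4] point out. Hardness results say little about it: under the Unique Games Conjecture, the bound of [5] still allows a ratio of $0.99$ in polynomial time. A bad local optimum does not settle the matter either, because a randomly started chain may never visit it. This leaves the question: *What does GenTree guarantee when it starts at random and stops before exponential time?*

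We show that the answer is exactly $2/3$, with no complexity assumption. In the worst case the search adds almost nothing to its random starting tree. Our contributions are as follows.

- ***Conceptual:*** We exhibit an input on which the chain builds its own trap. In $O(n)$ steps it binds almost all vertices into groups that are unrelated to the dominant part of the objective. Separating such a group then takes exponential time.
- ***Technical:*** We prove that the worst-case ratio of GenTree from a uniform start, over general dissimilarities, is $2/3$ for every subexponential running time (Section 5). Exponentially many restarts do not help. The same bound holds for randomized local search with unlimited time.
- ***End application:*** On noise-free degree vectors, a polynomial-time run from a random start can lose an $\Omega(1/\log^3 n)$ fraction of the optimum. For PrivaCT we prove a constant-factor loss, but only from a chosen start (Section 6).

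These results do not contradict the theorems of [1], which concern the stationary distribution. They limit how far those theorems can be turned into running-time guarantees.

## 2 Motivation & Problem

### 2.1 Motivating Example

Suppose the users form $q$ equal interest groups and are also paired at random as rivals. Members of one group are very similar. Members of different groups are moderately dissimilar, unless they are rivals, in which case they are extremely dissimilar. Nearly all of the objective comes from these rivals, and a good tree separates them at its root.

A small subtree almost never contains two rivals. Swaps near the leaves therefore see only the interest groups, and they gather nearby members of one group into a cluster. Swaps near the root do see the rivals, but they can only move these clusters whole. Once the clusters are large, each has its rivals spread across the network, and no arrangement of them is much better than a random one.

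### 2.2 Problem Setup

A *tree* is a rooted full binary tree, with unordered children, whose leaves are the vertices $V=\{1,\dots,n\}$. The *cluster* of a node is the set of leaves below it. Write $T[x\vee y]$ for the smallest cluster containing $x$ and $y$. For a symmetric nonnegative matrix $S$, the goal is to **maximize** the cost [2, 3]

$$\mathcal C_D(T)=\sum_{\{x,y\}}S(x,y)\,|T[x\vee y]|,$$

where the sum is over unordered pairs of distinct vertices. The maximum is $\mathrm{OPT}$. When $S\equiv1$, every tree has cost $\rho=(n^3-n)/3$ [2].

**GenTree.** Let a non-root internal node have child clusters $A,B$ and sibling cluster $C$. Its two *swaps* turn $((A,B),C)$ into $((A,C),B)$ or $((B,C),A)$. At each step GenTree chooses such a node and one of its swaps uniformly. It accepts with probability $\min(1,e^{\Delta})$, where $\Delta$ is the change in cost. We write $T_t$ for the tree after $t$ steps. The distribution of the random tree $T_0$ is not specified in [1], and we take it to be uniform.

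**Degree vectors.** Given a graph on $V$ and a partition of $V$ into $K$ bins, the vector $dv_x$ counts the neighbors of $x$ in each bin [16]. As in [1], dissimilarities are raised to at least $1$:

$$S(x,y)=\max\{1,\|dv_x-dv_y\|_1\}.\tag{1}$$

PrivaCT adds independent Laplace noise of scale $1/\epsilon$ to every count and runs GenTree on the resulting matrix. Its utility is measured with the noise-free matrix.

## 3 Hierarchical Cluster Trees under Local Swaps

Let $S(A,B)$ be the total dissimilarity between $A$ and $B$, and let $\theta(A,B)=S(A,B)/(|A||B|)$. As computed in [1], the swap $((A,B),C)\to((A,C),B)$ has

$$\Delta=|C|\,S(A,B)-|B|\,S(A,C)=|A||B||C|\,\big(\theta(A,B)-\theta(A,C)\big).\tag{2}$$

We let nodes keep their identities. A swap then changes the cluster of the chosen node and of no other node.

*Hill climbing* uses the same proposals, accepts when $\Delta>0$ and rejects when $\Delta<0$. It either always accepts ties or always rejects them, and our proofs cover both rules. With ties rejected and idle steps deleted, it is the random-interchange local search of Jowhari [9], applied to dissimilarities.

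We analyze hill climbing in continuous time. Each internal node has an independent rate-one Poisson *clock*, and rings at the root are ignored. Each ring comes with a fair coin, which decides whether the child containing the smaller minimum label is the one that stays. The resulting sequence of trees has the law of the discrete chain.

### 3.1 What the Chain Always Achieves

**Proposition 1.** *For every nonnegative $S$ and every $t$, GenTree from a uniform start satisfies $\mathbb E[\mathcal C_D(T_t)]\ge\frac23\mathrm{OPT}$.*

Random trees are known to achieve $2/3$ [6]. A standard entropy argument extends this to all times. All proofs are in Appendix A.

### 3.2 Challenges: from Bad Trees to a Random Start

Conductance arguments produce some starting state from which a chain is slow. They do not apply directly to the uniform start, whose typical trees may have negligible stationary probability. Moreover, a random tree is not close to a local optimum: many swaps improve it, at every level. We have to follow the chain through this phase, including the possibility that it forms long, unbalanced subtrees.

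## 4 Our Construction

### 4.1 The Instance

Let $n$ be even and let $a\ge1$ be an integer. Color $V$ with $q$ colors, each used at most $\lceil n/q\rceil$ times. Let $M$ be a perfect matching on $V$, and set

$$S(x,y)=\begin{cases}1&\text{if $x,y$ have the same color},\\ 1+a&\text{if their colors differ and }\{x,y\}\notin M,\\ 1+a+an^2&\text{if their colors differ and }\{x,y\}\in M.\end{cases}\tag{3}$$

The *color matrix* is the same matrix without the term $an^2$. A node is *pure* if its cluster has one color, and *mixed* otherwise. An *atom* is a maximal pure cluster. The atoms partition $V$.

### 4.2 Key Insights

The first observation is that atoms are hard to break, whatever the matching is.

**Lemma 1.** *Let $a>0$ and $Z\subseteq V$. Suppose $S=1$ on pairs inside $Z$, and $S\ge1+a$ on pairs with exactly one end in $Z$. Call a swap* breaking *if the chosen node's cluster is contained in $Z$ and its sibling's cluster is not. Every breaking swap has $\Delta\le-a$. Until a breaking swap is accepted:*

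1. *a node whose cluster is contained in $Z$ keeps this property;*
2. *a set that lies in some cluster contained in $Z$ keeps this property.*

The second observation is that atoms merge at a rate that depends on neither the size nor the shape of the tree.

**Lemma 2.** *For every $q$ there are $Q$ and $c\in(0,1)$ with the following property. Run hill climbing on the color matrix from any tree with $k$ leaves, colored in any way with at most $q$ colors. At each integer time $\tau\ge0$, the expected number of atoms is at most $Q+k(1-c)^\tau$.*

To prove it, we divide the mixed nodes into windows of bounded size. A counting argument on colors shows that each window contains an improving swap. A window has boundedly many arrangements, so boundedly many improvements force two atoms to merge.

The third observation is that a node whose clock has not rung shields its subtree from the rest of the tree. At any constant time, most leaves still lie in small shielded subtrees. Almost none of these contain an edge of $M$, so their atoms form independently of $M$.

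## 5 Theoretical Bound on Utility Loss

**Theorem 1.** *For every $\delta>0$ there is $\kappa\in(0,1/2]$ such that, for all large even $n$ and every integer $a\ge1$, some matrix of the form (3) has the following property. For every $t$, GenTree from a uniform start satisfies*

$$\Pr\Big[\max_{i\le t}\mathcal C_D(T_i)>\big(\tfrac23+\delta\big)\mathrm{OPT}\Big]\le e^{-\kappa n}+t\,e^{-a}.$$

*Hill climbing from a uniform start ever exceeds this cost with probability at most $e^{-\kappa n}$.*

Take $a=n$. The entries are then $O(n^3)$, and the theorem covers $e^{n/2}$ steps under any stopping rule. By a union bound, it also covers the best tree seen in $e^{\kappa n/2}$ such runs. Proposition 1 gives the matching guarantee.

> **Result 1:** For any budget of $e^{o(n)}$ steps, the worst-case expected approximation ratio of GenTree from a uniform start, over general dissimilarities, is exactly $2/3$.

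We prove the theorem with a uniformly random $M$. Below, constants in $\Omega(\cdot)$ may depend on $q$, $\eta$ and $m$, but not on $a$. The first step makes the shielding argument precise.

**Lemma 3.** *For every $q$ and $\eta>0$ there are $\tau$ and $m$ with the following property. From the uniform tree $T_0$, the coloring and the clocks alone, one can define a partition of $V$ into* blocks *of size at most $m$, and a refinement $\mathcal P$ of it, such that:*

1. *$\mathcal P$ has at most $\eta n$ parts, with probability $1-e^{-\Omega(n)}$;*
2. *for every $M$, each part whose block contains no edge of $M$ is a pure cluster at time $\tau$ of hill climbing on (3).*

The second step shows that every tree which keeps these parts together is poor.

**Lemma 4.** *Let $q\ge3$ and $\eta=q^{-4}/32$. Fix a partition into blocks of size at most $m$, and a refinement with at most $\eta n$ parts. With probability $1-e^{-\Omega(n)}$ over a uniform perfect matching $M$:*

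1. *$\mathrm{OPT}\ge an^4(1/2-1/q)$;*
2. *$\mathcal C_D(T)\le an^4(1/3+4/q)$ for every tree $T$ in which each part whose block contains no edge of $M$ lies in a pure cluster.*

By Lemma 1, the second condition applies to hill climbing at all times after $\tau$. Hill climbing never lowers the cost, so the earlier trees are no better. Finally, every worsening swap loses at least $a$, so GenTree follows hill climbing for about $e^a$ steps.

## 6 Application: Degree Vectors

The matrix (3) is not a metric, so it does not come from degree vectors. We now give a graph whose relevant distances are the same for every choice of bins.

Take positive integers $g,s,k,\ell$ with

$$s\le g,\qquad \ell\ge6g,\qquad 4gk\le s\ell.\tag{4}$$

The graph has $2g+s$ ordered *hubs* and four further groups, with only the following edges.

| Group | $L$ | $P$ | $P'$ | $R$ |
|---|---|---|---|---|
| Size | $\ell$ | $k$ | $k$ | $\ell$ |
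| Neighbors | none | first $g$ hubs | first $g+s$ hubs | all hubs |

The groups $P$ and $P'$ are close to each other. They are also small, and so it is better to put $P$ with $L$ and $P'$ with $R$.

**Lemma 5.** *For any partition into any number of bins, the matrix (1) of this graph has $\mathrm{OPT}\le7gn^3$. Suppose a tree $T$ has $j$ disjoint pairs in $P\times P'$, each lying in a cluster contained in $P\cup P'$. Then $\mathrm{OPT}-\mathcal C_D(T)\ge js\ell^2/2$.*

### 6.1 Utility Loss: GenTree

When $s=1$, formula (1) gives the value $1$ to every pair inside $P\cup P'$. Lemma 1 then preserves the pairs that happen to be siblings in $T_0$. The lower limit of $1$ in (1) is essential to this argument.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all integers $g,k\ge2$, there is a graph with $n=\Theta(gk)$ vertices and $O(gn)$ edges such that, for every choice of bins and every $t$, GenTree on (1) from a uniform start satisfies*

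$$\max_{i\le t}\mathcal C_D(T_i)\le(1-c_0/g^3)\,\mathrm{OPT}$$

*with probability at least $1-O(g^2/n)-te^{-(g-1)}$.*

For polynomial $t$, take $g=\Theta(\log n)$ with a large enough constant.

> **Result 2:** On noise-free degree vectors, a polynomial-time run from a random start can have relative loss $\Omega(1/\log^3n)$ with probability $1-o(1)$. The expected relative loss at stationarity is $O(\log n/n^2)$.

### 6.2 Utility Loss: PrivaCT

Noise destroys the exact ties used above. For PrivaCT we therefore obtain a result only from a chosen start.

**Theorem 3.** *For $n=31s$ there are a graph and a starting tree with the following property. Suppose $K\ln n\le\epsilon n/744$. For every choice of $K$ bins, with probability at least $1-1/n-te^{-s^2/2}$, every tree visited in the first $t$ steps of PrivaCT has utility loss at least $72s^4=\Omega(\mathrm{OPT})$.*

For $K=\lfloor\log n\rfloor$ and constant $\epsilon$, this loss is $\Omega(n^4)$, while the stationary bound of [1] is $O(n^3\log n)$.

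## 7 Related Work

Dasgupta [2] introduced the cost function, and Cohen-Addad et al. [3] studied its dissimilarity form. Random recursive cuts achieve $2/3$ [6]. Polynomial-time algorithms exceed this ratio [7] and reach about $0.716$ [8]. By Theorem 1, GenTree with a subexponential budget is worse than these algorithms in the worst case.

The closest results concern local optima. Charikar, Chatziafratis and Niazadeh [7] showed that $2/3$ is tight for average linkage, using a complete bipartite graph minus a matching. Jowhari [9] showed that average-linkage trees admit no improving swap. Together these give local optima of ratio $2/3+o(1)$. Jowhari studies random starts only experimentally. We know of no earlier proof that local search or GenTree is held to this ratio from a random start.

Markov chains with these swaps were used for network hierarchies by Clauset, Moore and Newman [14], and with central privacy by Xiao, Chen and Tan [15]. Mossel and Vigoda [13] proved slow mixing of related chains for phylogenetic posteriors.

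The gap between a bad start and a natural start goes back to Jerrum's work on planted cliques [11] and was taken up by Chen, Mossel and Zadik [12]. Chen, Mikulincer, Reichman and Wein [10] proved approximation lower bounds for independent sets from the empty start. Our plan of a continuous-time burn-in followed by a trap follows theirs. Some of their bounds hold for every temperature schedule, and ours do not. Isolating regions by clocks that have not rung is an idea of Harris [17]. The view of the objective as a sum over triples, used for Lemma 5, appears in [6].

## 8 Conclusion & Future Work

On general dissimilarities, the stationary guarantee of GenTree becomes exactly $2/3$ once the running time is subexponential. The result is asymptotic. Its constants are very large, and it makes no prediction for the datasets of [1].

Two questions remain. Our instance scales the barrier $a$ to the temperature, so it does not rule out annealing from a much higher temperature. We also have not shown that PrivaCT, with its noise, loses a constant factor from a random start.

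## Appendix A: Proofs

We use two standard inequalities [18].

- *Bounded differences.* If changing the $i$-th of several independent variables changes $f$ by at most $c_i$, then $\Pr[f\ge\mathbb Ef+u]\le\exp(-2u^2/\sum_i c_i^2)$.
- *Azuma.* A martingale with $n$ increments, each at most $b$ in absolute value, moves by $u$ or more in a given direction with probability at most $\exp(-u^2/(2b^2n))$.

### A.1 Proof of Proposition 1

The proposal is symmetric, so $\pi(T)=e^{\mathcal C_D(T)}/\mathcal Z$ is stationary, where $\mathcal Z$ is the normalizing constant. Let $\mu_t$ be the law of $T_t$ and let $H$ denote entropy. By data processing,

$$\mathrm{KL}(\mu_t\|\pi)=\ln\mathcal Z-H(\mu_t)-\mathbb E[\mathcal C_D(T_t)]$$

is nonincreasing in $t$. The uniform law $\mu_0$ has maximum entropy. Hence $\mathbb E[\mathcal C_D(T_t)]\ge\mathbb E[\mathcal C_D(T_0)]$.

By symmetry, $\mathbb E|T_0[x\vee y]|=\rho/\binom n2=2(n+1)/3$ for every pair. Since $\mathrm{OPT}\le n\sum_{\{x,y\}}S(x,y)$, the claim follows. ∎

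### A.2 Proof of Lemma 1

In a breaking swap, $S(A,B)=|A||B|$ and $S(A,C)\ge|A||C|+a$. So (2) gives $\Delta\le-a$.

Any other swap at a node whose cluster is contained in $Z$ has $A\cup B\cup C\subseteq Z$. The node's new cluster is then contained in $Z$. Its old cluster lies in the parent's cluster, which is unchanged and is contained in $Z$. Swaps at other nodes do not change this node's cluster. ∎

### A.3 Proof of Lemma 2

Let $d(A,B)\in[0,1]$ be the fraction of pairs in $A\times B$ with different colors. By (2), a node with children $A,B$ and sibling $C$ has no strictly improving swap exactly when

$$d(A,B)\le\min\{d(A,C),\,d(B,C)\}.\tag{5}$$

The number $N$ of atoms is one more than the number of mixed nodes. By Lemma 1, a pure node stays pure.

Set $Q=q(q+2)^2$. For a connected set $W$ of mixed nodes, its *pendants* are the $|W|+1$ nodes outside $W$ whose parent is in $W$. Call $W$ a *window* if $Q\le|W|<2Q$ and at most one pendant is mixed. Let $u$ be its top node. Let $h$ be its mixed pendant, or any pendant if all are pure. The clusters of the other pendants are atoms.

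**Step 1: there are at least $(N-Q)/(4Q)$ disjoint windows.**

The mixed nodes form a rooted tree with $N-1$ nodes and at most two children per node. Repeatedly choose a lowest node whose remaining subtree has at least $Q$ nodes, and remove that subtree. Each removed piece has between $Q$ and $2Q-1$ nodes, and fewer than $Q$ nodes are left at the end. So there are at least $(N-Q)/(2Q)$ pieces.

A mixed pendant of a piece is the top of another piece, and each top has at most one parent. The pieces therefore have at most one mixed pendant on average. At least half of them are windows.

**Step 2: some node of $W\setminus\{u\}$ has a strictly improving swap.**

Suppose instead that (5) holds throughout $W\setminus\{u\}$.

Consider a node of $W$ that is not an ancestor of $h$. We claim that its two children share no color, and that the node shares no color with its sibling. Argue by induction from below. If a child is mixed, the induction hypothesis says that the children share no color. If both children are pure, their colors differ because the node is mixed. In either case $d(A,B)=1$. Then (5) gives $d(A,C)=d(B,C)=1$, which proves the claim.

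Let $X_0\subset X_1\subset\dots\subset X_r$ be the clusters on the path from $h$ to $u$, and put $Y_i=X_i\setminus X_{i-1}$. By the claim, each $Y_i$ consists of atoms of distinct colors, so its subtree contains at most $q-1$ nodes of $W$. Thus $|W|\le qr$, and $r\ge(q+2)^2$.

A mixed $Y_i$ contains a color absent from $X_{i-1}$, so at most $q$ of the $Y_i$ are mixed. The others form at most $q+1$ runs of consecutive indices. Since $(q+2)^2-q>(q+1)^2$, some run has at least $q+1$ atoms.

Write $c_l$ for the color of $Y_l$ in this run. Choose $i<j$ in the run with $c_i=c_j$ and $j-i$ minimal. The colors $c_i,\dots,c_{j-1}$ are then distinct. For $i\le l<j$, the node $X_l$ has children $X_{l-1},Y_l$ and sibling $Y_{l+1}$, and it satisfies (5).

If $j=i+1$, then (5) gives $d(X_{i-1},Y_i)\le d(Y_i,Y_{i+1})=0$. This makes $X_i$ pure, a contradiction.

So let $j\ge i+2$. Let $f_l(\cdot)$ count the vertices of each color in $X_{l-1}$, and put $F=f_i$. The inequality $d(X_{l-1},Y_l)\le d(X_{l-1},Y_{l+1})$ says that

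$$f_l(c_l)\ge f_l(c_{l+1})\qquad(i\le l<j).$$

Because $c_i,\dots,c_{j-1}$ are distinct, each count here equals its value under $F$, with the single exception $f_{j-1}(c_j)=F(c_i)+|Y_i|$. Therefore

$$F(c_i)\ge F(c_{i+1})\ge\dots\ge F(c_{j-1})\ge F(c_i)+|Y_i|,$$

which is impossible.

**Step 3: within one time unit, some node of $W$ becomes pure with probability at least $p=p(q)>0$.**

A swap at a node of $W\setminus\{u\}$ keeps $W$ connected, with the same top and the same pendants. If the swapped node remains mixed, then $W$ is still a window and Step 2 applies again. There are at most $\Lambda=(4Q)!$ binary trees on the pendants, and strict improvements cannot revisit one. So there is a sequence of at most $\Lambda$ strictly improving swaps in $W\setminus\{u\}$ whose last swap is the first to make a node of $W$ pure.

Consider the event that, in the next time unit, the clocks and coins of $W\cup\{h\}$ propose exactly this sequence and nothing else. These clocks have total rate at most $2Q$. The event therefore has probability at least

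$$p=e^{-2Q}\,2^{-\Lambda}/\Lambda!.$$

Before the sequence ends, no other clock interferes with it:

- A swap at a pure pendant is breaking, because its parent is mixed. It is rejected.
- A swap strictly below a pendant changes neither the pendant's cluster nor its parent.
- A swap outside the subtree of $u$ leaves that subtree intact.

On this event the whole sequence is carried out.

**Step 4: the drift.**

The windows are disjoint, and pure nodes stay pure. By linearity of expectation,

$$\mathbb E[N_{\tau+1}\mid\text{the tree at time }\tau]\le N_\tau-\frac{p}{4Q}(N_\tau-Q).$$

This also holds when $N_\tau<Q$, since $N$ never increases. Subtract $Q$ from both sides and iterate, with $c=p/(4Q)$ and $N_0\le k$. ∎

### A.4 Proof of Lemma 3

The *blocks* are the maximal clusters of $T_0$ with at most $m$ leaves. Their number $J$ is one more than the number of nodes with more than $m$ leaves.

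**There are few blocks.** We show that for every $\zeta>0$, some $m$ gives $J\le\zeta n$ with probability $1-e^{-\Omega(n)}$.

Order the children of each node of $T_0$ at random and erase the labels. The result is a uniform plane binary tree with $n$ leaves. List its nodes in preorder, writing $\xi_i=+1$ for an internal node and $\xi_i=-1$ for a leaf. This word is distributed as independent fair signs conditioned on the partial sums first reaching $-1$ at step $2n-1$. That event has probability

$$\frac1n\binom{2n-2}{n-1}2^{-(2n-1)}=\Theta(n^{-3/2}).$$

The $i$-th node has more than $m$ leaves exactly when the first $2m-1$ partial sums of $\xi_i,\xi_{i+1},\dots$ avoid $-1$. For an infinite sequence of unconditioned signs, this has probability $p_m$, and $p_m\to0$ by recurrence of the simple random walk. Choose $m$ with $p_m\le\zeta/4$.

In the unconditioned sequence, the number of such indices $i\le2n-1$ has mean at most $\zeta n/2$. It depends on at most $2n+2m$ signs, and each sign changes it by at most $2m$. By bounded differences, it exceeds $\zeta n-1$ with probability $e^{-\Omega(n)}$. Conditioning multiplies this probability by $O(n^{3/2})$.

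**The partition $\mathcal P$.** Call a node *silent* if it is a leaf or its clock does not ring in $[0,\tau]$. In each block's subtree of $T_0$, take the topmost silent nodes, and call their clusters *cells*. The cells partition $V$.

In each cell, run hill climbing on the color matrix until time $\tau$, starting from the cell's subtree of $T_0$ and using the given clocks and coins. Let $\mathcal P$ consist of the final atoms of all these runs. This definition does not involve $M$.

In the actual process on (3), the subtree below a silent node is changed during $[0,\tau]$ only by swaps strictly below that node. By (2), the acceptance of these swaps depends only on entries of $S$ inside the cell. If the block contains no edge of $M$, those entries agree with the color matrix. The two processes then coincide in the cell, which proves part 2.

**There are few parts.** Fix $T_0$ and an integer $r$. Call a node of a block *exposed* if neither it nor any of its ancestors in the block is silent. The number of cells in a block is one more than its number of exposed nodes.

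At most $2^r-1$ nodes have depth less than $r$ in the block. Each deeper node is exposed with probability at most $(1-e^{-\tau})^r$. So a block with $k$ leaves has at most $2^r+k(1-e^{-\tau})^r$ cells in expectation.

The cells can be found by inspecting clocks from the top of each block, stopping at silent nodes. Conditioned on the cells, the clocks strictly below their roots are therefore still independent Poisson clocks. Applying Lemma 2 in each cell gives

$$\mathbb E\big[|\mathcal P|\,\big|\,T_0\big]\le n(1-c)^\tau+Qn(1-e^{-\tau})^r+Q2^rJ.$$

Choose an integer $\tau$ that makes the first term at most $\eta n/4$. Then choose $r$ that does the same for the second term. Finally, choose $m$ so that the third term is at most $\eta n/4$ with probability $1-e^{-\Omega(n)}$.

Given such a $T_0$, the blocks contribute independently to $|\mathcal P|$. Each contributes at most its size, and the squared sizes sum to at most $mn$. By bounded differences, $|\mathcal P|>\eta n$ has probability at most $\exp(-\eta^2n/(8m))$. ∎

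### A.5 Proof of Lemma 4

Generate $M$ by pairing positions $2i-1$ and $2i$ of a uniform permutation. For a fixed set $F$ of pairs, $|M\cap F|$ has mean $|F|/(n-1)$. A transposition changes it by at most $2$, so the martingale that reveals the permutation has increments at most $2$. A deviation of $u$ in a given direction thus has probability at most $\exp(-u^2/(8n))$.

Let $\gamma=q^{-2}$, so that $\eta=\gamma^2/32$. Let $e(U)$ count the edges of $M$ inside $U$. Each of the following holds with probability $1-e^{-\Omega(n)}$.

**(a)** *Every union $U$ of parts has $e(U)\ge|U|^2/(2n)-\gamma n$.* The mean of $e(U)$ is at least $|U|^2/(2n)-1/2$. Take $u=\gamma n/2$ and a union bound. The failure probability is at most $2^{\eta n}e^{-\eta n}$.

**(b)** *The union $D$ of the blocks that contain an edge of $M$ has $|D|\le\gamma n$.* The number of edges inside blocks has mean at most $m$. It exceeds $\gamma n/m$ with probability $e^{-\Omega(n)}$.

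**(c)** *At most $n/q$ edges of $M$ join equal colors.* At most $n^2/(2q)$ pairs have equal colors, so the mean is at most $(1+o(1))\,n/(2q)$.

Assume (a)–(c). A tree whose root separates the two ends of every edge of $M$ has cost at least $an^2\cdot n\cdot(n/2-n/q)$. This proves part 1.

Now let $T$ be as in part 2. For $0\le k<n$, let $\sigma_k$ count the pairs with $|T[x\vee y]|>k$, and let $\sigma_k^M$ count those in $M$. Then

$$\sum_k\sigma_k=\rho,\qquad \sum_k\sigma_k^M=\sum_{\{x,y\}\in M}|T[x\vee y]|.$$

Fix $k\ge n/q$, and let $\Pi$ be the partition into maximal clusters of size at most $k$. The pairs counted by $\sigma_k$ are those separated by $\Pi$, so

$$\sigma_k=\frac12\Big(n^2-\sum_{U\in\Pi}|U|^2\Big).$$

A pure cluster has size at most $\lceil n/q\rceil\le k$, so it lies within one class of $\Pi$. Hence $U\setminus D$ is a union of parts for each $U\in\Pi$. By (a) and (b),

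$$e(U)\ge\frac{|U\setminus D|^2}{2n}-\gamma n\ge\frac{|U|^2}{2n}-2\gamma n.$$

Apply this to the at most $q$ classes with $|U|\ge n/q$. The remaining classes have $\sum|U|^2/(2n)\le n/(2q)$. Therefore

$$\sigma_k^M=\frac n2-\sum_{U\in\Pi}e(U)\le\frac{\sigma_k}{n}+2q\gamma n+\frac n{2q}=\frac{\sigma_k}{n}+\frac{5n}{2q}.$$

For the at most $n/q+1$ smaller values of $k$, use $\sigma_k^M\le n/2$. Summing over $k$ gives

$$\sum_{\{x,y\}\in M}|T[x\vee y]|\le n^2\Big(\frac13+\frac3q\Big)+\frac n2.$$

The color matrix contributes at most $(1+a)\rho\le2an^3/3$ to the cost. So $\mathcal C_D(T)\le an^4(1/3+3/q+2/n)$, which proves part 2 for $n\ge2q$. ∎

### A.6 Proof of Theorem 1

Choose $q\ge3$ with

$$\frac{1/3+4/q}{1/2-1/q}\le\frac23+\delta.$$

Take $\eta$ from Lemma 4, and then $\tau$ and $m$ from Lemma 3. Draw $M$ uniformly and independently of $T_0$ and the clocks. It is then independent of the blocks and of $\mathcal P$. So the conclusions of both lemmas hold with probability at least $1-e^{-\kappa n}$, for some $\kappa\in(0,1/2]$ and all large $n$. By averaging, this remains true for some fixed $M$, which we use.

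Consider hill climbing on this event. At time $\tau$, each part whose block contains no edge of $M$ is a pure cluster. By Lemma 1, applied to each color class, it lies in a pure cluster at all later times. By Lemma 4, all trees from time $\tau$ on have cost at most $(2/3+\delta)\mathrm{OPT}$. The cost never decreases, so the same holds before time $\tau$.

It remains to pass to GenTree. Every entry of $S-1$ is a multiple of $a$, and adding a constant to $S$ does not change (2). So every negative $\Delta$ is at most $-a$. Give GenTree and tie-accepting hill climbing the same start and the same proposals. They differ within $t$ steps with probability at most $te^{-a}$. ∎

### A.7 Proof of Lemma 5

The graph has at most $3gn$ edges, and $S(x,y)\le1+\deg x+\deg y$. Hence $\mathrm{OPT}\le n(n^2/2+6gn^2)\le7gn^3$.

**The distances.** If two neighborhoods are nested, the $L_1$ distance of the degree vectors is the difference of the degrees, whatever the bins. The groups $L,P,P',R$ therefore lie on a line at $0,\ g,\ g+s,\ 2g+s$. The hubs form three groups $H_1,H_2,H_3$ with nested neighborhoods and degrees $\ell+2k,\ \ell+k,\ \ell$.

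A hub and a non-hub are at distance at least $\ell-3g\ge\ell/2$. By (4), every other pair has dissimilarity at most $\max\{2g+s,2k\}\le\ell/2$.

**Triples.** Write $xy|z$ if some cluster contains $x$ and $y$ but not $z$, and call $\{x,y\}$ the *first pair* of that triple. Every triple has exactly one first pair. Let $\Phi(T)$ be the sum, over all triples, of the dissimilarity of the first pair. Exactly $n-|T[x\vee y]|$ vertices $z$ satisfy $xy|z$, so

$$\mathcal C_D(T)=n\sum_{\{x,y\}}S(x,y)-\Phi(T).$$

Let $T^*$ join $((L,P),(P',R))$ and $((H_1,H_2),H_3)$ at its root, with any tree inside each group. By the distances above, the first pair in $T^*$ is a least dissimilar pair of its triple, with one possible exception. This is a triple $\{u,u',z\}$ with $u\in P$, $u'\in P'$ and $z\in L\cup R$. There $T^*$ pays $g$. Another tree can pay less only if it has $uu'|z$, and it then saves at most $g$.

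**Charging the savings.** For the tree $T$, define the following counts.

- For $u\in P$, let $e_u$ count the $(x,y)\in L\times R$ for which $ux|y$ fails.
- For $u'\in P'$, let $e_{u'}$ count the $(x,y)\in L\times R$ for which $u'y|x$ fails.
- Let $n_{uu'}$ count the $z\in L\cup R$ with $uu'|z$.

Put $E=\sum_{v\in P\cup P'}e_v$. Each of these $E$ failures is a distinct triple on which $T$ pays at least $s$ more than $T^*$.

Suppose that both $ux|y$ and $u'y|x$ hold. Neither of the two witnessing clusters contains the other, so they are disjoint. Then neither $uu'|x$ nor $uu'|y$ holds. On the other hand, at least $\ell n_{uu'}/2$ pairs $(x,y)\in L\times R$ satisfy $uu'|x$ or $uu'|y$. Therefore

$$e_u+e_{u'}\ge\ell\,n_{uu'}/2.\tag{6}$$

Summing over $P\times P'$ gives $\sum n_{uu'}\le2kE/\ell$. By (4),

$$\mathrm{OPT}-\mathcal C_D(T)\ge\Phi(T)-\Phi(T^*)\ge\Big(s-\frac{2gk}{\ell}\Big)E\ge\frac{sE}2.$$

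Each of the $j$ given pairs has $n_{uu'}=2\ell$. These pairs are disjoint, so (6) gives $E\ge j\ell^2$. ∎

### A.8 Proof of Theorem 2

Take $s=1$ and $\ell=4gk$. Then (4) holds, and $8gk\le n\le11gk$.

Let $X$ count the pairs in $P\times P'$ that are sibling leaves of $T_0$. Such pairs are disjoint. There are $(2n-3)!!$ trees on $n$ leaves, and contracting a prescribed sibling pair removes one leaf. Hence

$$\mu:=\mathbb EX=\frac{k^2}{2n-3}\ge\frac{n}{242g^2},\qquad \mathbb E[X(X-1)]=\frac{k^2(k-1)^2}{(2n-3)(2n-5)}\le\mu^2.$$

The last inequality uses $(1-1/k)^2\le1-1/k\le1-2/(2n-3)$. So $\mathrm{Var}\,X\le\mu$. By Chebyshev's inequality, $X\ge\mu/2$ except with probability at most $4/\mu=O(g^2/n)$.

Lemma 1 applies with $Z=P\cup P'$ and $a=g-1$. Except with probability $te^{-(g-1)}$, no breaking swap is accepted in $t$ steps. Each of the $X$ pairs then stays in a cluster contained in $Z$. By Lemma 5, every visited tree has loss at least $\mu\ell^2/4=\Omega(n^3/g^2)$, while $\mathrm{OPT}\le7gn^3$. ∎

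### A.9 Proof of Theorem 3

Take $g=2s$, $k=s$ and $\ell=12s$. Then (4) holds and $n=31s$. Start from any tree that has $Z=P\cup P'$ as a cluster.

There are at most $n^2$ noise values. With probability at least $1-1/n$, all have absolute value at most $3\ln n/\epsilon$. Each dissimilarity then changes by at most $6K\ln n/\epsilon\le s/4$. So the noisy dissimilarities are at most $5s/4$ inside $Z$, and at least $7s/4$ between $Z$ and its complement.

The cluster $Z$ can disappear only through a swap at its own node. For such a swap, $|A||B|\ge2s-1\ge s$, and (2) gives $\Delta\le-s^2/2$. So $Z$ survives $t$ steps except with probability $te^{-s^2/2}$.

While $Z$ survives, Lemma 5 with $j=s$ gives a loss of at least $s\cdot s\cdot(12s)^2/2=72s^4$. The same lemma gives $\mathrm{OPT}=O(s^4)$. ∎
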